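\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{How Competition Risk Can Move a Startup's Timing Thresholds:\\ Two Lower Bounds and a Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the startup model of Leung and Li, the cancellation, abandonment and entry thresholds $c^*$, $a^*$, $e^*$ respond in several ways to the intensity $\lambda$ of competition. We determine which responses are possible when the price is lognormal and competition is a finite Markov chain, run at speed $\lambda$, that never raises revenue. The thresholds satisfy $c^*\le a^*\le e^*$, and both $\lambda c^*$ and $\lambda a^*$ are nondecreasing. The bound on $a^*$ is sharp with one competitor. Conversely, on a compact range of intensities, any three positive continuous curves with these properties are uniform limits of optimal thresholds. This construction chooses the drift, termination rate and costs, and uses many competitors, the first of random type. With fixed price dynamics and competitors who only dilute market share, $a^*$ can still approximate any continuous shape on such a range, up to a vertical shift and rescaling.
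\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020):} 60G40, 91G20, 91G50

\section{Introduction}

A startup seldom knows how quickly rivals will follow it into a market. Its managers would therefore like to know how their decisions should change with that speed. Should a firm that expects faster competition give up sooner? Should it wait for a better price before it launches?

\citet{LL} study these questions for a firm that pays an incubation cost until it cancels its project, enters the market or is terminated. After entry, one competitor arrives at an exponential time. They show that the abandonment threshold crosses its post-competition level at most once as the arrival rate grows. In their numerical examples this threshold is increasing, decreasing or hump-shaped, and the entry and cancellation thresholds rise or fall together. They propose sequential arrivals of competitors as an extension.

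In this paper, we ask how far such a sensitivity analysis can be taken. We keep their assumptions that competition never raises revenue and may move the fixed cost either way. We let competition evolve as any finite Markov chain whose transition rates are proportional to an intensity $\lambda$.

Our main result describes exactly the closure of the resulting set of threshold curves. There are two lower bounds: multiplying $\lambda$ by $t>1$ can divide the abandonment threshold by at most $t$, and the same holds for the cancellation threshold. These bounds and the order of the three thresholds are the only restrictions. Any three positive continuous curves that respect them on a compact interval can be approximated simultaneously, by models in which the two-threshold entry rule of \citet{LL} is optimal. In particular, the entry threshold can follow any positive continuous curve. These models need a suitable drift and termination rate, large changes in cost, and a first competitor of random type. We therefore also give two constructions for the abandonment threshold that work for every fixed lognormal price with finite firm value. In both, competitors come in a known order and only take market share.

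In the literature, \citet{Trigeorgis} treats exogenous competitive entry in a real options model, and \citet{RW} study entry and exit under regime shifts. \citet{QS} prove monotonicity of values and stopping decisions in the discount rate. The form of our question comes from the theory of excess demand \citep{Debreu} and from the indeterminacy theorem of \citet{BM} for optimal growth. \citet{KS} design payoffs that make a given time-dependent stopping boundary optimal. Here one model must instead produce prescribed thresholds at every intensity. We borrow four devices from option pricing: comparison by adding independent noise \citep{Merton}, the representation of convex payoffs by calls \citep{BL}, compound options \citep{Geske}, and Erlang maturities \citep{Carr}. We know of no earlier version of the two bounds or of their converse.

Section \ref{s2} sets up the model. Section \ref{s3} gives the bound for abandonment, and Section \ref{s4} gives the bound for cancellation and the converse. Section \ref{s5} treats market share dilution, and Section \ref{s6} concludes. The proofs are in the Appendix.

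\section{Problem Formulation}\label{s2}

The price follows $dX_t=\mu X_t\,dt+\sigma X_t\,dB_t$ with $\sigma>0$. The discount rate is $\rho$, and $0<\mu<\rho$. We write $\eps=\rho-\mu$ and $L=\mu x\partial_x+\frac12\sigma^2x^2\partial_x^2$.

A \emph{competition scenario} consists of a finite Markov chain $N$, independent of $X$ and started in state $0$, and a profit rate
\[
f_i(x)=\alpha_ix-\beta_i,\qquad \alpha_i,\beta_i>0,
\]
for each state $i$. We set $\alpha_0=1$ and $\beta_0=K$, and require $\alpha_j\le\alpha_i$ whenever $N$ can jump from $i$ to $j$. At \emph{intensity} $\lambda>0$, the state at time $t$ after entry is $N_{\lambda t}$. The firm observes the price and the state, so its value on entry is
\begin{equation}\label{V}
V(x;\lambda)=\sup_\tau\E_x\int_0^\tau \ee^{-\rho t}f_{N_{\lambda t}}(X_t)\,dt.
\end{equation}
The model of \citet{LL} has a single transition $0\to1$ of rate one, with $f_1(x)=\alpha x-\beta$. Their $\lambda_2$ is our $\lambda$.

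Before entry, the firm pays an affine running cost $\kappa(x)$ with positive coefficients, and is terminated at rate $\lambda_1>0$. With $r=\rho+\lambda_1$, its value is
\begin{equation}\label{psi}
\psi(x;\lambda)=\sup_\tau\E_x\Big[-\int_0^\tau \ee^{-rt}\kappa(X_t)\,dt+\ee^{-r\tau}V(X_\tau;\lambda)\ind_{\{\tau<\infty\}}\Big].
\end{equation}
Stopping means cancellation where $V=0$ and entry where $V>0$.

Both value functions are convex in $x$, and $0\le V\le\psi\le x/\eps$. Hence both are nondecreasing. The cancellation, abandonment and entry thresholds are
\[
c^*(\lambda)=\sup\{x:\psi=0\},\quad a^*(\lambda)=\sup\{x:V=0\},\quad e^*(\lambda)=\inf\{x:\psi=V>0\}.
\]
Clearly $c^*\le a^*\le e^*$. We say that the entry problem has \emph{two-threshold form} if the waiting set $\{\psi>V\}$ equals $(c^*,e^*)$. Waiting sets in entry problems can be disconnected \citep{DFMM}, so we prove this form where we use it.

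\section{A Lower Bound for the Abandonment Timing Problem}\label{s3}

Faster competition can lower the abandonment threshold, because a competitor may lower the fixed cost. Our first result limits this effect.

\begin{proposition}\label{P1}
In every competition scenario and for every $y>0$, the quantity $\lambda V(y/\lambda;\lambda)$ is nonincreasing in $\lambda$. Consequently,
\begin{equation}\label{law}
a^*(t\lambda)\ge a^*(\lambda)/t\qquad\text{for all }\lambda>0,\ t\ge1.
\end{equation}
\end{proposition}

The bound involves none of the model's parameters. It cannot be improved even in the original model.

\begin{corollary}\label{C1}
Fix $\mu,\sigma,\rho,K$ and $t>1$. In the one-competitor model of \citet{LL}, the infimum of $a^*(t\lambda)/a^*(\lambda)$ over $\alpha\in(0,1]$, $\beta>0$ and $\lambda>0$ equals $1/t$.
\end{corollary}

\section{The Entry Timing Problem and the Converse}\label{s4}

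The bound passes to the incubation period.

\begin{proposition}\label{P2}
In every competition scenario, $\lambda c^*(\lambda)$ is nondecreasing in $\lambda$.
\end{proposition}

One might expect a similar bound for entry, or an upper bound on how fast the thresholds can rise. Our main result shows that neither exists uniformly over the model's parameters. From now on, $\Lambda=[\underline\lambda,\overline\lambda]$ is a compact interval in $(0,\infty)$.

\begin{proposition}\label{P3}
Fix $\sigma,\rho,\delta>0$. Let $c,a,e$ be positive continuous functions on $\Lambda$ such that
\begin{equation}\label{cond}
c\le a\le e,\qquad \lambda c(\lambda)\text{ and }\lambda a(\lambda)\text{ are nondecreasing.}
\end{equation}
Then there are $\mu\in(0,\rho)$, $\lambda_1$, $\kappa$ and a competition scenario such that, for every $\lambda\in\Lambda$, the entry problem has two-threshold form and
\[
|c^*(\lambda)-c(\lambda)|+|a^*(\lambda)-a(\lambda)|+|e^*(\lambda)-e(\lambda)|<\delta.
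\]
In this scenario, finitely many competitors arrive one at a time and never leave. The first has one of finitely many types, revealed on arrival, which determines the later fixed costs.
\end{proposition}

Since \eqref{cond} is preserved under uniform limits, Propositions \ref{P1}, \ref{P2} and \ref{P3} give a characterization.

\begin{corollary}
Fix $\sigma$ and $\rho$, and let $\mu$, $\lambda_1$, $\kappa$ and the scenario vary. A triple of positive continuous functions on $\Lambda$ is a uniform limit of triples $(c^*,a^*,e^*)$ if and only if it satisfies \eqref{cond}.
\end{corollary}

For example, take $c$ and $a$ constant. The entry threshold can then trace any continuous curve above $a$ while the other two thresholds hardly move.

The construction works as follows. When $\mu$ is close to $\rho$, almost all revenue lies in the distant future, and the firm reaches it only by paying the intervening costs. A short, expensive stage acts as a payment $k/\lambda$, since its length is proportional to $1/\lambda$. We place one such stage at the start and a much more expensive one after many arrivals. If competitors come slowly, the price has time to outgrow the second payment. If they come quickly, that payment is prohibitive. The firm thus holds a call with strike $k/\lambda$ that becomes worthless once $\lambda$ exceeds a chosen level. The random type gives it a portfolio of these calls.

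\begin{remark}
The proof takes $\mu$ close to $\rho$, $\lambda_1$ large and all $\alpha_i=1$, and it uses fixed costs that rise and fall by large amounts. It gives no bound on the number of competitors or types.
\end{remark}

\section{Sensitivity Analysis under Market Share Dilution}\label{s5}

We now fix $\mu,\sigma,\rho$ and $K$. A \emph{dilution scenario} with $n$ competitors has states $0,\dots,n$, transitions $i\to i+1$ at rates $\nu_i>0$, and profits
\[
f_i(x)=\alpha_i(x-K),\qquad 1=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_n>0.
\]
This extends the example $\beta=\alpha K$ of \citet{LL}. Let $\bar V$ and $\bar a$ be the value and abandonment threshold without competition.

\subsection{Large Swings}

Each competitor can add a hump of almost the greatest possible height.

\begin{proposition}\label{P4}
In every dilution scenario, $\bar a\le a^*(\lambda)<K$. For every $n\ge1$ and $\delta>0$, there are a dilution scenario with $n$ competitors and intensities $l_0<l_1<\dots<l_{2n}$ such that $a^*(l_i)<\bar a+\delta$ for even $i$ and $a^*(l_i)>K-\delta$ for odd $i$.
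\end{proposition}

\subsection{Arbitrary Shapes}

The intensities in Proposition \ref{P4} are far apart. On a prescribed interval we obtain every shape, although the amplitude may be small.

\begin{proposition}\label{P5}
For every continuous $\varphi:\Lambda\to\mathbb R$ and $\delta>0$, there are a dilution scenario and constants $b_0\in\mathbb R$, $b_1>0$ such that
\[
\Big|\frac{a^*(\lambda)-b_0}{b_1}-\varphi(\lambda)\Big|<\delta\qquad\text{for all }\lambda\in\Lambda.
\]
\end{proposition}

In particular, the abandonment thresholds at finitely many given intensities can be put in any strict order.

\section{Concluding Remarks}\label{s6}

Over finite Markov scenarios that never raise revenue, and with the drift, termination rate and costs free, \eqref{cond} is the only restriction on the threshold curves that survives uniform approximation. Sharper predictions need information about the scenario or the parameters. For the shape of the abandonment threshold, it is not even enough to know the price dynamics and that competitors merely take market share.

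Three questions remain open. We have not characterized the closure for a fixed drift, or for scenarios without a random type. We also do not know the largest number of turning points that $n$ competitors can produce. Proposition \ref{P4} shows that it is at least $2n-1$.

\appendix
\section{Appendix}

\subsection{Two Standard Facts}

In the proofs we also use the limiting drift $\mu=\rho$. For $\omega>0$, let $p>1$ and $p_-<0$ be the roots of $\frac12\sigma^2s(s-1)+\mu s=\rho+\omega$. Both are of order $\sqrt\omega$ in absolute value as $\omega\to\infty$. Put
\[
R_\omega h(x)=\E_x\int_0^\infty \ee^{-(\rho+\omega)t}h(X_t)\,dt,\qquad
S_\omega h(x)=\sup_\tau\E_x\int_0^\tau \ee^{-(\rho+\omega)t}h(X_t)\,dt.
\]
If state $i$ is left at rate $\omega$ and $V_+$ is the expected value just after the jump, dynamic programming gives $V_i=S_\omega(f_i+\omega V_+)$, as in equation (2.3) of \citet{LL}. We use two facts from one-dimensional optimal stopping; see \citet{DK} and \citet{BoLe}.

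\medskip\noindent\textbf{(F1)} Let $h$ be continuous, nondecreasing, negative near $0$, unbounded above and $O(1+x)$. Then $S_\omega h$ is $C^1$ and vanishes exactly on $(0,z]$, where $z$ is the unique solution of
\begin{equation}\label{root}
\int_1^\infty h(zs)\,p\,s^{-p-1}\,ds=0.
\end{equation}
For $x>z$ we have $S_\omega h(x)=R_\omega h(x)-R_\omega h(z)(x/z)^{p_-}$ and $(\rho+\omega-L)S_\omega h=h$.

\medskip\noindent\textbf{(F2)} In \eqref{psi}, let the payoff $U\ge0$ be $C^1$ and piecewise $C^2$. Suppose that $U$ and $G=(r-L)U+\kappa$ are $O(1+x)$. Then $\psi$ is $C^1$, the exit time from the open set $\{\psi>U\}$ is optimal, and $(r-L)\psi=-\kappa$ on that set. By Dynkin's formula,
\[
\psi(x)-U(x)=\sup_\tau\E_x\int_0^\tau-\ee^{-rt}G(X_t)\,dt.
\]
So every component of the waiting set meets $\{G<0\}$, and the waiting set contains every open interval on which $G<0$.

\medskip
We also record that, for $0<z\le b$,
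\begin{equation}\label{tail}
\int_1^\infty zs\,\ind_{\{zs>b\}}\,p\,s^{-p-1}\,ds=\frac{pb}{p-1}\Big(\frac zb\Big)^p.
\end{equation}

\subsection{Proof of Propositions \ref{P1} and \ref{P2}}

Let $W(y,\lambda)=\lambda V(y/\lambda;\lambda)$. Substituting $s=\lambda t$ in \eqref{V} gives
\begin{equation}\label{W}
W(y,\lambda)=\sup_\tau\E\int_0^\tau\Big(\frac y\lambda\,\ee^{-\eps s/\lambda}\alpha_{N_s}M^\lambda_s-\ee^{-\rho s/\lambda}\beta_{N_s}\Big)ds,
\end{equation}
where $M^\lambda$ is a driftless geometric Brownian motion with $M^\lambda_0=1$ and variance rate $\sigma^2/\lambda$.

Let $\lambda<\lambda'$. We can write $M^\lambda=M^{\lambda'}M''$, where $M''$ is an independent process of the same kind with variance rate $\sigma^2(1/\lambda-1/\lambda')$. The pair $(N,M^\lambda)$ remains Markov in the filtration of $(N,M^{\lambda'},M'')$, so using this filtration does not change $W(y,\lambda)$.

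Take a stopping time $\tau$ of $(N,M^{\lambda'})$. By independence,
\[
\gamma(s):=\E[\alpha_{N_s}M^{\lambda'}_s;\tau>s]=\E[\alpha_{N_s}M^{\lambda}_s;\tau>s].
\]
The function $\gamma$ is nonincreasing, because $\alpha_{N_s}\ind_{\{\tau>s\}}$ is adapted and nonincreasing and $M^{\lambda'}$ is a positive martingale. For $l\in\{\lambda,\lambda'\}$, the payoff of $\tau$ in \eqref{W} at intensity $l$ is
\[
y\int_0^\infty \ee^{-\eps t}\gamma(lt)\,dt-\int_0^\infty \ee^{-\rho s/l}\,\E[\beta_{N_s};\tau>s]\,ds.
\]
This expression is nonincreasing in $l$. Taking the supremum over $\tau$ gives $W(y,\lambda)\ge W(y,\lambda')$. Since $\lambda a^*(\lambda)=\sup\{y:W(y,\lambda)=0\}$, Proposition \ref{P1} follows.

Next write $\kappa(x)=\kappa_1x+\kappa_0$. By scaling the price,
\[
\lambda\psi(y/\lambda;\lambda)=\sup_\tau\E_y\Big[-\int_0^\tau \ee^{-rt}(\kappa_1X_t+\lambda\kappa_0)\,dt+\ee^{-r\tau}W(X_\tau,\lambda)\ind_{\{\tau<\infty\}}\Big].
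\]
This is nonnegative and nonincreasing in $\lambda$, and its zero set has supremum $\lambda c^*(\lambda)$. This proves Proposition \ref{P2}.\qed

\subsection{Proof of Corollary \ref{C1}}

Take $\alpha=1$. The post-competition value lies between $x/\eps-\beta/\rho$ and $x/\eps$. By \eqref{root} with $\omega=\lambda$,
\[
\frac{p-1}{p}\,\frac{K}{1+\lambda/\eps}\le a^*(\lambda)\le\frac{p-1}{p}\,\frac{K+\lambda\beta/\rho}{1+\lambda/\eps}.
\]
Set $\beta=l^{-2}$ and let $l\to\infty$. Then $l\,a^*(l)$ and $tl\,a^*(tl)$ both tend to $\eps K$, so $a^*(tl)/a^*(l)\to1/t$. The reverse inequality is \eqref{law}.\qed

\subsection{Proof of Proposition \ref{P3}}

We first design an ideal entry payoff with nearly the required thresholds. We then approximate it by scenarios, closely enough to preserve the two-threshold form.

Write $\hat c=\lambda c$, $\hat a=\lambda a$ and $\hat e=\lambda e$. After an arbitrarily small perturbation, we may assume that $c<a<e$, that $\hat c$ and $\hat e$ are $C^1$, and that $\hat c'>0$ on $\Lambda$. Indeed, approximate $\hat c$ and $\hat e+4\eta$ within a small $\eta>0$ by such functions, and replace $\hat a$ by $\hat a+2\eta$.

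The ideal problem has $\mu=\rho$ and $\kappa(x)=1+x$. Let $q>1$ and $q_-<0$ be the roots of $\frac12\sigma^2s(s-1)+\rho s=r$. As $\lambda_1\to\infty$, we have $q^2/\lambda_1\to2/\sigma^2$ and $q_-/q\to-1$. Fix $\bar y>\max\hat e$. With $c,a,e$ evaluated at $\lambda$, define
\begin{align*}
\chi(x;\lambda)&=\ind_{\{x>a\}}\Big(\frac xc\Big)^q\min\Big\{\frac xe,\ \frac ex,\ \frac ex\Big(\frac{\bar y}{\lambda x}\Big)^q\Big\},\\
U(x;\lambda)&=\int_0^x(x-z)\,\chi(z;\lambda)\,z^{-2}\,dz.
\end{align*}
Thus $x^2U''=\chi$, and $U$ vanishes exactly on $(0,a]$. On the intervals $(a,e)$, $(e,\bar y/\lambda)$ and $(\bar y/\lambda,\infty)$, the function $\chi$ is proportional to $x^{q+1}$, $x^{q-1}$ and $x^{-1}$ respectively. Put
\begin{equation}\label{FG}
F=(\rho-L)U=-\rho\int_0^x\frac{\chi(z)}{z}\,dz-\frac{\sigma^2}{2}\chi,\qquad G=F+\lambda_1U+\kappa.
\end{equation}
Let $\psi^\circ$ be the value of \eqref{psi} with payoff $U$.

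\begin{lemma}\label{L1}
For all large $\lambda_1$ and all $\lambda\in\Lambda$, the following hold.
\begin{enumerate}
\item[(a)] There is $x_0>e$ such that $G>0$ on $(0,a)$, $G<0$ on $(a,x_0)$, and $G$ is positive and increasing on $(x_0,\infty)$.
\item[(b)] $\{\psi^\circ>U\}=(c^\circ,e^\circ)$, where $0<c^\circ<a$ and $x_0<e^\circ<\infty$.
\item[(c)] $U(x;\lambda)=\int_0^\infty(x-k/\lambda)^+\pi(k,\lambda)\,dk$, where $\pi\ge0$ is nonincreasing and right-continuous in $\lambda$.
\end{enumerate}
Moreover, $c^\circ\to c$ and $e^\circ\to e$ uniformly on $\Lambda$ as $\lambda_1\to\infty$.
\end{lemma}

\begin{proof}
(a) On $(0,a)$ we have $G=\kappa$. Since $(a/c)^q\to\infty$ uniformly, \eqref{FG} gives $G(a+)<0$ and $G'(a+)<0$ for large $\lambda_1$. The operator $x^2\partial_x^2$ commutes with $L$. So on an interval where $\chi$ is proportional to $x^s$,
\[
x^2G''=(r-L)\chi=-\tfrac12\sigma^2(s-q)(s-q_-)\chi.
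\]
This is negative for $s=q+1$. For large $\lambda_1$ it is positive for $s=q-1$ and $s=-1$. At $\bar y/\lambda$, the derivative $\chi'$ jumps down, so $G'$ jumps up. Hence $G$ is negative on $(a,e]$ and convex on $[e,\infty)$. As $F$ is bounded, $G\to\infty$. This proves (a).

(b) By (F2), the waiting set is one interval $(c^\circ,e^\circ)\supseteq(a,x_0)$. On it,
\[
\psi^\circ=Dx^q+D_-x^{q_-}-\ell(x),\qquad \ell(x)=x/\lambda_1+1/r.
\]
If $c^\circ=0$, boundedness near zero forces $D_-=0$. If $e^\circ=\infty$, linear growth forces $D=0$. Either case makes $\psi^\circ$ negative somewhere, which is impossible.

The difference $\psi^\circ-U$ solves $(L-r)(\psi^\circ-U)=G$ on the interval, and it vanishes with its derivative at both ends. By variation of constants, it would be negative next to an end at which $G$ is negative on the inner side. Therefore $c^\circ<a$ and $e^\circ>x_0$.

(c) Substituting $z=k/\lambda$ gives the formula with
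\begin{equation}\label{pi}
\pi(k,\lambda)=\frac{\lambda}{k^2}\,\ind_{\{k>\hat a\}}\Big(\frac k{\hat c}\Big)^q\min\Big\{\frac k{\hat e},\ \frac{\hat e}k,\ \frac{\hat e}k\Big(\frac{\bar y}k\Big)^q\Big\}.
\end{equation}
The indicator is nonincreasing and right-continuous in $\lambda$. For each of the three branches, the logarithmic derivative in $\lambda$ of the remaining product is at most $1/\lambda-q\hat c'/\hat c+|\hat e'|/\hat e$. This is negative for large $q$.

It remains to prove the limits. Smooth fit at $c^\circ$ gives
\[
D(c^\circ)^q=\frac{(1-q_-)c^\circ/\lambda_1-q_-/r}{q-q_-},\qquad
D_-(c^\circ)^{q_-}=\frac{(q-1)c^\circ/\lambda_1+q/r}{q-q_-}.
\]
These two numbers are positive and sum to $\ell(c^\circ)$. Hence
\[
Dx^q-\ell(x)\le\psi^\circ(x)\le Dx^q\qquad\text{on }[c^\circ,e^\circ].
\]
Also, $q^2D(c^\circ)^q$ stays between two positive constants as $\lambda_1\to\infty$. Direct integration gives, uniformly in $\lambda$,
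\[
U(e)=(1+o(1))\frac{(e/c)^q}{q^2},\qquad U(x)\le\frac{(x/c)^q\,(e/x)}{(q-1)(q-2)}\quad\text{for all }x.
\]
Use these in $\psi^\circ(e)\ge U(e)$ and $\psi^\circ(e^\circ)=U(e^\circ)$ to get
\[
1-o(1)\le q^2Dc^q\le(1+o(1))\frac e{e^\circ}+q^2\Big(\frac c{e^\circ}\Big)^q\ell(e^\circ).
\]
The last term tends to zero because $e^\circ>e>c$. Thus $e^\circ\to e$ and $q^2Dc^q\to1$. It follows that $(c^\circ/c)^q$ stays between two positive constants, so $c^\circ\to c$.
\end{proof}

Fix $\lambda_1$ so large that Lemma \ref{L1} holds and $|c^\circ-c|+|e^\circ-e|<\delta/2$ on $\Lambda$. Multiplying $U$, $\pi$ and $\kappa$ by one constant changes no threshold, so assume that $\int\pi(k,\underline\lambda)\,dk=1$. Then $U$ is $1$-Lipschitz in $x$ and $U\le x\ind_{\{x>a\}}$.

Extend $\pi(k,\cdot)$ linearly from $\overline\lambda$ to the value zero at $\overline\lambda+1$. Define the probability measure $\Pi(dk,du)=-d_u\pi(k,u)\,dk$. Then
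\begin{equation}\label{mix}
U(x;\lambda)=\int(x-k/\lambda)^+\ind_{\{u>\lambda\}}\,\Pi(dk,du).
\end{equation}
By \eqref{pi}, $\int k\,d\Pi<\infty$. The $u$-marginal of $\Pi$ has no atoms, because $\int\pi(k,u)\,dk$ is continuous in $u$.

From now on we multiply all values and profits of a scenario by $\eps$ and call them \emph{normalized}. The actual incubation cost will be $\kappa/\eps$. We write $\|\phi\|=\sup_{x>0,\lambda\in\Lambda}|\phi(x;\lambda)|/(1+x)$.

\begin{lemma}\label{L2}
There are drifts $\mu_m\to\rho$ and scenarios of the kind described in Proposition \ref{P3}, with all $\alpha_i=1$, whose normalized expected values $U_m$ just after the first arrival have the following properties as $m\to\infty$.
\begin{enumerate}
\item[(a)] $U_m\to U$ uniformly for bounded $x$ and $\lambda\in\Lambda$.
\item[(b)] Let $C=\int k\,d\Pi/\underline\lambda$. For $\omega$ in a compact subset of $(0,\infty)$,
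\[
\omega R_\omega U_m\le U_m+C+o(1)(1+x),
\]
uniformly in $x$, $\lambda$ and $\omega$. Here $R_\omega$ uses the drift $\mu_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g=\rho+\sigma^2/2$ and $H=\exp(gm/u)$, and let $M$ be large. After a first competitor of type $(k,u)$, the scenario continues as follows.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
Competitors present & Rate of the next arrival & Fixed cost\\\hline
$1$ & $M\lambda$ & $Mk/\eps$\\
$2,\dots,m+1$ & $\lambda$ & $1$\\
$m+2$ & $M\lambda$ & $MH/\eps$\\
$m+3$ & $0$ & $1$\\\hline
\end{tabular}
\end{center}
Fix $m,k,u$, and let $\eps\to0$ and $M\to\infty$. We compute the limits in $\|\cdot\|$ backwards. The last normalized value lies between $x-\eps/\rho$ and $x$, so it tends to $x$.

One step of the recursion is $\phi\mapsto S_\omega(\eps x-\eps\beta_i+\omega\phi)$. This map is nonexpansive in $\|\cdot\|$, and the term $\eps x$ contributes at most $\eps x/\omega$. Let $\phi$ be $1$-Lipschitz with $0\le\phi\le x$. In a fast state, $\omega=M\lambda$ and
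\[
\big(\omega R_\omega(\phi-b)\big)^+\le S_\omega\big(\omega(\phi-b)\big)\le\omega R_\omega\big((\phi-b)^+\big),
\]
with $b=k/\lambda$ or $b=H/\lambda$. Both bounds tend to $(\phi-b)^+$. In a slow state, $S_\lambda(\lambda\phi-\eps)$ is within $\eps/\lambda$ of $\lambda R_\lambda\phi$. Replacing $\mu$ by $\rho$ changes the latter by at most $\eps x/\lambda$.

Hence the normalized value after the first arrival tends to
\[
\Big(\E_x\big[\ee^{-\rho T}(X_T-H/\lambda)^+\big]-k/\lambda\Big)^+=\big(x\,w_m(x;\lambda,u)-k/\lambda\big)^+.
\]
Here $X$ has drift $\rho$, and $T$ is an independent Erlang variable with $m$ stages of rate $\lambda$. Changing measure with the martingale $\ee^{-\rho t}X_t/x$ gives
\[
w_m(x;\lambda,u)=\E\,\Phi\big(\log(\lambda x)+gT-gm/u+\sigma\sqrt T Z\big),\qquad\Phi(z)=(1-\ee^{-z})^+,
\]
where $Z$ is an independent standard normal variable.

The argument of $\Phi$, divided by $m$, tends in probability to $g(1/\lambda-1/u)$. Therefore $w_m\to\ind_{\{u>\lambda\}}$ for $u\ne\lambda$, also along sequences $(x_m,\lambda^{(m)})\to(x,\lambda)$ with $x>0$. Since $\Phi'\ge0$ has integral one, conditioning on $T$ gives
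\begin{equation}\label{slow}
0\le x\,\partial_xw_m\le\E\big[(2\pi\sigma^2T)^{-1/2}\big]\longrightarrow0.
\end{equation}

Put $\widetilde U_m=\int(xw_m-k/\lambda)^+\,d\Pi$. By \eqref{mix}, dominated convergence and the absence of atoms, $\widetilde U_m\to U$ along convergent sequences of $(x,\lambda)$. As both functions lie in $[0,x]$, the convergence is uniform for bounded $x$.

For fixed $m$, the integrand is a bounded continuous function of $(k,u)$ with respect to $\|\cdot\|$. We may therefore replace $\Pi$ by a finitely supported probability measure, with arbitrarily small error. Use that measure as the law of the type. Then choose $M$ and $\eps=\eps_m\to0$ so that $\|U_m-\widetilde U_m\|\le1/m$. This proves (a).

For (b), let $\bar w_m=\int w_m\,d\Pi$. Then $x\bar w_m-C\le\widetilde U_m\le x\bar w_m$. By \eqref{slow}, $\bar w_m(X_t)\le\bar w_m(x)+o(1)|\log(X_t/x)|$. Thus $\omega R_\omega(x\bar w_m)\le x\bar w_m+o(1)x$, and (b) follows.
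\end{proof}

It remains to specify state $0$. Give it the cost $K=1/\eps_m$ and the exit rate $\omega=\nu\lambda$, where $\nu$ is a large integer. The normalized value on entry is
\[
v_{\nu,m}=S_\omega(\eps_mx-1+\omega U_m),\qquad 0\le v_{\nu,m}\le x.
\]

\begin{lemma}\label{L3}
One can choose $m=m(\nu)\to\infty$ so that, as $\nu\to\infty$, the functions $V_\nu=v_{\nu,m(\nu)}$ and $G_\nu=(r-L)V_\nu+\kappa$ satisfy the following, uniformly in $\lambda\in\Lambda$.
\begin{enumerate}
\item[(a)] $V_\nu\to U$ uniformly for bounded $x$, and the abandonment threshold tends to $a$.
\item[(b)] There are $\eta_\nu\to0$ such that, at every $x\ge e$, either $G_\nu>0$ or $|G_\nu-G|\le\eta_\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
First consider $v_\nu=S_\omega(\omega U-1)$ with $\mu=\rho$, and let $z_\nu$ be its threshold. Equation \eqref{root} gives $\omega U(z_\nu)\le1$, so $z_\nu\le a+o(1)$. If $z_\nu<a$, then \eqref{root} and \eqref{tail} give $1\le\omega\frac{pa}{p-1}(z_\nu/a)^p$. Since $p$ is of order $\sqrt\omega$, we conclude that $z_\nu\to a$.

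Dynkin's formula gives $U=R_\omega(\omega U+F)$. Therefore
\[
v_\nu=U-R_\omega(F+1)+P,\qquad P:=v_\nu-R_\omega(\omega U-1).
\]
The flow $\omega U-1$ is at least $-1$, so $0\le P\le1/\omega$. By (F1), $P(x)\le(x/z_\nu)^{p_-}/\omega$ for $x\ge z_\nu$. As $F$ is bounded, $v_\nu\to U$ uniformly. Above $z_\nu$,
\[
(\rho-L)v_\nu=\omega(U-v_\nu)-1=\omega R_\omega(F+1)-1-\omega P.
\]
By \eqref{FG}, $F$ is Lipschitz in $\log x$ on $(a,\infty)$, uniformly in $\lambda$. Since $\min_\Lambda e/a>1$, it follows that $(\rho-L)v_\nu\to F$ uniformly on $[e,\infty)$.

Now fix a large $\nu$ and let $m\to\infty$. By Lemma \ref{L2}(a), the bound $0\le U_m\le x$ and (F1), the threshold of $v_{\nu,m}$ tends to $z_\nu$, and $v_{\nu,m}\to v_\nu$ uniformly for bounded $x$. Above that threshold,
\[
(\rho-L)v_{\nu,m}=\eps_mx-1+\omega(U_m-v_{\nu,m}).
\]
This tends to $(\rho-L)v_\nu$ uniformly on bounded subsets of $[e,\infty)$.

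For large $x$ we use $v_{\nu,m}\le\eps_mx/\omega+\omega R_\omega U_m$. With Lemma \ref{L2}(b), it gives
\[
(r-L)v_{\nu,m}+\kappa\ge\kappa(x)-1-\omega C-o(1)(1+x).
\]
The cost $\kappa$ has positive slope. So the right side is positive for all large $m$ and all $x$ beyond a point that depends only on $\nu$. Taking $m(\nu)$ large enough proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P3}]
We show that the model of Lemma \ref{L3} works for all large $\nu$. By compactness, it suffices to take any sequence $\nu\to\infty$ with intensities $\lambda^{(\nu)}\to\lambda$ in $\Lambda$, and to prove that the waiting set is eventually an interval whose ends tend to $c^\circ(\lambda)$ and $e^\circ(\lambda)$. Below, quantities indexed by $\nu$ are evaluated at $\lambda^{(\nu)}$, and the others at $\lambda$.

Let $\psi_\nu$ be the normalized pre-entry value. If $X$ has drift $\rho$, the price in model $\nu$ is $\ee^{-\eps t}X_t$, with $\eps=\eps_{m(\nu)}$. The processes $\ee^{-\rho t}X_t$ and $\ee^{-rt}X_t^q$ are martingales. Comparing the two payoffs at a common stopping time gives, for every $x_1>0$,
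\[
|\psi_\nu(x)-\psi^\circ(x)|\le\sup_{(0,x_1]}|V_\nu-U|+x_1^{1-q}x^q+O(\eps)x.
\]
The second term covers stopping above $x_1$, and the third covers the change of drift. Hence $\psi_\nu\to\psi^\circ$ locally uniformly.

Let $I\subset(c^\circ,e^\circ)$ be any compact interval containing $[a,x_0]$ in its interior. For large $\nu$ we have $\psi_\nu>V_\nu$ on $I$. To the left of $I$, $V_\nu=0$ and $G_\nu=\kappa>0$. To the right of $I$, $G_\nu>0$ by Lemmas \ref{L1}(a) and \ref{L3}(b) and the continuity of $G$ in $\lambda$. By (F2), the waiting set is a single interval containing $I$. This interval contains the abandonment threshold, so its ends are $c^*$ and $e^*$.

Suppose that, along a subsequence, it contained a fixed open interval outside $[c^\circ,e^\circ]$. We could then pass to the limit in $(r-L)\psi_\nu=-\kappa$ in the sense of distributions. This would give $G=0$ on that interval, contrary to Lemma \ref{L1}(a). Since $I$ was arbitrary, the ends tend to $c^\circ$ and $e^\circ$.
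\end{proof}

\subsection{Proof of Proposition \ref{P4}}

Let $V_i$ and $a_i$ be the value and threshold in state $i$. Let $\zeta_y$ be the first time the market share is at most $y$. Starting from state $i$, the payoff of $\tau$ equals
\[
\int_0^{\alpha_i}\E_x\int_0^{\tau\wedge\zeta_y}\ee^{-\rho t}(X_t-K)\,dt\,dy\le\alpha_i\bar V(x).
\]
Thus $V_i\le\alpha_i\bar V\le\alpha_ix/\eps$ and $a_i\ge\bar a$. Since $V_1\ge0$, equation \eqref{root} gives $a^*\le K(p-1)/p<K$.

Now take
\[
\alpha_i=M^{-i},\qquad\nu_i=M^{-4i},\qquad l_{2j}=M^{4j-1},\qquad l_{2j-1}=M^{4j-7/2},
\]
and let $M\to\infty$.

At $\lambda=l_{2j}$, let the firm stay until state $j$ is reached and act optimally afterwards. The time needed tends to zero in probability. The expected cost until then is at most
\[
\sum_{i<j}\frac{\alpha_iK}{\nu_i\lambda}=O(\alpha_jM^{-2}).
\]
State $j$ is absorbing or is left at rate $1/M$, so $V_j/\alpha_j\ge S_{1/M}(x-K)\to\bar V$ locally uniformly. By Fatou's lemma, $\liminf V_0(x)/\alpha_j\ge\bar V(x)>0$ for every $x>\bar a$. Hence $a^*(l_{2j})\to\bar a$.

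At $\lambda=l_{2j-1}$, state $j-1$ is left at rate $\omega=M^{1/2}$, and
\[
(f_{j-1}+\omega V_j)/\alpha_{j-1}\le(1+M^{-1/2}/\eps)x-K.
\]
Since $p\to\infty$, \eqref{root} gives $a_{j-1}\to K$. For $i<j-1$, the exit rate $\omega$ also tends to infinity, and
\[
(f_i+\omega V_{i+1})/\alpha_i\le x-K+(\omega/\eps)\,x\ind_{\{x>a_{i+1}\}}.
\]
Suppose that $a_{i+1}\to K$. By \eqref{tail}, the integral in \eqref{root} is eventually negative at each fixed $z<K$, so $a_i\to K$. Backward induction gives $a^*(l_{2j-1})\to K$.\qed

\subsection{Proof of Proposition \ref{P5}}

Take a common rate $\nu_i=\nu$, and put $\omega=\nu\lambda$. Let $\alpha_i=1-\eta(d_1+\dots+d_i)$ with $d_i\ge0$. We first expand $a^*$ as $\eta\to0$. All estimates are uniform in $\lambda\in\Lambda$.

We have $\|V_i-\bar V\|=O(\eta)$, so $a_i\to\bar a$ by \eqref{root}. Let $\bar\tau$ be the first time that $X\le\bar a$. The optimal time $\tau_\eta$ lies between the first time that $X\le\max_ia_i$ and $\bar\tau$. With the chain started in state $1$, put
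\[
\Delta_\tau(x)=\E_x\int_0^\tau \ee^{-\rho t}(d_1+\dots+d_{N_{\lambda t}})(X_t-K)\,dt.
\]
Optimality gives $-\eta\Delta_{\bar\tau}\le V_1-\bar V\le-\eta\Delta_{\tau_\eta}$. By dominated convergence, $(\bar V-V_1)/\eta\to\Delta_{\bar\tau}$ pointwise, with a bound $O(1+x)$. Let $T_i$ be an independent Erlang variable with $i$ stages of rate $\omega$, and let $T_0=0$. The Markov property gives
\[
\Delta_{\bar\tau}(x)=\sum_{i=1}^nd_i\,\E_x\big[\ee^{-\rho T_{i-1}}\bar V(X_{T_{i-1}});\,T_{i-1}<\bar\tau\big].
\]

Equation \eqref{root} reads $\int_{a^*}^\infty x^{-p-1}(x-K+\omega V_1)\,dx=0$. For $\eta=0$ its solution is $\bar a$, where the integrand equals $\bar a^{-p-1}(\bar a-K)$. Hence
\begin{equation}\label{lin}
\frac{K-\bar a}{\bar a}\,(a^*-\bar a)=\eta\,\omega\int_0^\infty \ee^{-py}\Delta_{\bar\tau}(\bar a\ee^y)\,dy+o(\eta).
\end{equation}

Let $Y_t=\log(X_t/X_0)$. For $y>0$, let $j_t(y)$ be $y/t$ times the density of $Y_t$ at $y$. As a function of $t$, this is the first passage density to level $y$, so
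\[
\int_0^\infty \ee^{-(\rho+\omega)t}j_t(y)\,dt=\ee^{-py}.
\]
By the reflection principle, $j_t$ is also $\sigma^2/2$ times the derivative, at starting point zero, of the transition density of $Y$ killed at zero. The killed semigroup therefore carries $j_t$ to $j_{t+s}$ in time $s$. By Tonelli's theorem, the right side of \eqref{lin} equals
\begin{equation}\label{first}
\eta\sum_{i=1}^nd_i\,\E\,\Gamma(T_i)+o(\eta),\qquad
\Gamma(t)=\ee^{-\rho t}\int_0^\infty j_t(y)\bar V(\bar a\ee^y)\,dy.
\end{equation}
The function $\Gamma$ is positive and continuous. It is $O(\sqrt t)$ near zero, by smooth fit of $\bar V$. It decays exponentially at infinity, because $\bar V\le x/\eps$ and $\mu<\rho$.

Let $\mathcal C$ be the uniform closure on $\Lambda$ of the sums $\sum_id_i\E\,\Gamma(T_i)$, over all $n$, $\nu$ and $d_i\ge0$. For $i=\lceil\nu s\rceil$ and $\nu\to\infty$, we have $\E\,\Gamma(T_i)\to\Gamma(s/\lambda)$ uniformly. So $\mathcal C$ contains every finite nonnegative combination of the functions $\Gamma(s/\lambda)$. By Riemann sums, it contains
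\begin{equation}\label{conv}
\int_0^\infty\Gamma(s/\lambda)\,h(s)\,\frac{ds}s
\end{equation}
for every bounded continuous $h\ge0$.

The transform $\widehat\Gamma(\xi)=\int_0^\infty\Gamma(t)t^{\mathrm i\xi-1}\,dt$ is continuous and positive at zero. So it does not vanish for $|\xi|<\xi_0$, for some $\xi_0>0$. The finite sums $\mathrm{Re}\sum_kz_k\lambda^{\mathrm i\xi_k}$ with $z_k\in\mathbb C$ and $|\xi_k|<\xi_0$ are dense in $C(\Lambda)$. Indeed, differentiation at $\xi=0$ puts every power of $\log\lambda$ in their closure. Choose such a sum within $\delta/3$ of $\varphi$, and set
\[
h(s)=C_0+\mathrm{Re}\sum_kz_ks^{\mathrm i\xi_k}/\widehat\Gamma(\xi_k),
\]
with $C_0$ so large that $h\ge0$. Then \eqref{conv} is within $\delta/3$ of $C_0\widehat\Gamma(0)+\varphi$. Choose $n$, $\nu$ and $d_i$ so that the sum in \eqref{first} is within $\delta/3$ of \eqref{conv}. For small $\eta$, the claim holds with $b_1=\eta\bar a/(K-\bar a)$ and $b_0=\bar a+b_1C_0\widehat\Gamma(0)$.\qed

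\end{document}
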